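# Power Control in Multi-Antenna Interference Channels with RF Energy Harvesting: Exact Approximation Thresholds for Single-Beam Sources with Individual Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much transmit power an efficient scheme must give up, over worst-case channels, in an interference channel with power-splitting receivers. Each source sends one beam. Each destination treats interference as noise and has a signal-to-interference-plus-noise ratio (SINR) target $\gamma$ and an energy harvesting target. For individual power budgets, and assuming $\mathrm P\ne\mathrm{NP}$, we find the polynomial-time approximation threshold for every antenna configuration. It is $1$ with single antennas, and exactly $1+1/\gamma$ with multi-antenna sources and single-antenna destinations. No constant factor is possible once destinations have two antennas. With single-antenna destinations, every equilibrium of a suitably priced game meets the factor $1+1/\gamma$, up to an arbitrarily small margin. We also consider the minimum total power, with single-antenna destinations and arbitrarily many transmit antennas. The threshold for estimating it is $1+(1-o(1))/\gamma$ at high SINR, and lies between orders $\sqrt{1/\gamma}$ and $\sqrt{\ln(1/\gamma)/\gamma}$ at low SINR.

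**Index Terms.** Wireless information and power transfer, interference channel, beamforming, Nash equilibrium, hardness of approximation.

## I. Introduction

In simultaneous wireless information and power transfer (SWIPT), one radio signal both carries data and charges its receiver. In an interference channel (IFC), this makes the power that a link needs a non-monotone function of the interference it sees. A little interference supplies energy and lowers the requirement, while more of it obstructs decoding and raises the requirement. An ideal design would steer the right amount of interference to every destination. We ask how much of this benefit can be obtained efficiently.

Several works have designed power-splitting IFCs under SINR and energy harvesting (EH) constraints. Timotheou et al. [2] showed that the problem is convex for fixed beams. For the multiple-input single-output (MISO) IFC, they proved that the semidefinite relaxation (SDR) is exact for up to three pairs and left larger networks open. Shi et al. [3] gave a second-order cone relaxation, a feasibility recovery step and a decentralized solver. Alternating optimization for multi-antenna destinations appears in [4], and a multi-antenna transmission game with EH in [5]. Chen et al. [1] let each single-antenna pair minimize its *own* power, and observed numerically that the Nash equilibrium (NE) is nearly optimal. They posed the joint design of powers, beams and splitting ratios for multi-antenna pairs as future work. These works do not determine the best guarantee that an efficient multi-antenna scheme can offer.

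Following [1], we first judge a design by the power of each individual source. Our contributions, for single-beam sources and worst-case channels, are as follows. **(1)** In the MISO IFC, attainable budgets can be met in polynomial time within any factor above $1+1/\gamma$. Every smaller factor than $1+1/\gamma$ is NP-hard, already with two antennas. **(2)** With two receive antennas, even exponential factors are NP-hard. Unless $\mathrm P=\mathrm{NP}$, the general extension proposed in [1] therefore has no efficient near-optimal solution. **(3)** In the MISO IFC, a priced game attains the threshold at all of its equilibria. **(4)** For estimating the MISO total power with unrestricted array size, we give bounds that match to first order at high SINR and up to $O(\sqrt{\ln(1/\gamma)})$ at low SINR.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ source-destination pairs, with $M_t$ antennas per source and $M_r$ per destination. The channel from source $m$ to destination $n$ is $H_{mn}$. Source $n$ uses a beam $w_n$ of power $p_n=\|w_n\|^2$. Destination $n$ harvests from a fraction $\alpha_n\in(0,1)$ of its received power and decodes the rest with a unit-norm combiner $f_n$. A design is *feasible* if, for all $n$,

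$$
\begin{aligned}
|f_n^HH_{nn}w_n|^2&\ge\gamma_n\Big(\sum_{m\ne n}|f_n^HH_{mn}w_m|^2+\delta_n^2+\frac{\sigma_n^2}{1-\alpha_n}\Big),\\
\alpha_n\sum_m\|H_{mn}w_m\|^2&\ge Y_n .
\end{aligned}\tag{1}
$$

Here $\delta_n^2\ge0$ is the antenna noise, $\sigma_n^2>0$ is the baseband noise, and $Y_n>0$ is the EH target divided by the conversion efficiency.

For $M_r=1$, write $H_{mn}=h_{mn}^H$ and

$$S_n=|h_{nn}^Hw_n|^2,\qquad X_{mn}=|h_{mn}^Hw_m|^2,\qquad X_n=\sum_{m\ne n}X_{mn}.$$

Then (1) reads

$$S_n\ge\gamma_n\Big(X_n+\delta_n^2+\frac{\sigma_n^2}{1-\alpha_n}\Big),\qquad S_n+X_n\ge \frac{Y_n}{\alpha_n}.\tag{2}$$

The SDR is the convex system obtained from (2) by replacing $w_nw_n^H$ with any $W_n\succeq0$, of power $\operatorname{tr}W_n$.

Throughout, $\gamma>0$ is a fixed rational number and

$$\kappa=1+1/\gamma .$$

Our upper bounds hold whenever all $\gamma_n\ge\gamma$. Our hard instances have $\gamma_n=\gamma$ and $\delta_n=0$. In these instances, every channel coefficient not mentioned is zero.

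### B. Problem Formulation

An instance consists of a network and budgets $P_n>0$, all given by rational numbers. The budgets are *attainable* if some feasible design has $p_n\le P_n$ for all $n$.

- A factor $c\ge 1$ is *achievable* if a polynomial-time algorithm, given attainable budgets, outputs a feasible design with $p_n\le cP_n$ for all $n$.
- The *$c$-gap problem* is to distinguish instances with attainable budgets from those in which even the budgets $cP_n$ are unattainable.

If the $c$-gap problem is NP-hard, then $c$ is not achievable unless $\mathrm P=\mathrm{NP}$. The *total-power* versions use the single budget $\sum_np_n\le P$.

## III. Thresholds for Individual Budgets

**Theorem 1.** *Fix $M_t$ and $M_r$, and consider individual budgets.*

*(a) If $M_t=M_r=1$, every $c>1$ is achievable.*

*(b) If $M_t\ge2$ and $M_r=1$, every $c>\kappa$ is achievable, and the $c$-gap problem is NP-hard for every $c<\kappa$.*

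*(c) If $M_r\ge2$, the $c$-gap problem is NP-hard even for $c=2^{N^k}$, with any fixed integer $k\ge1$. This also holds for total power.*

Part (a) is the known convex case [2]. The theorem follows from Propositions 1–3.

### A. A Convex Program

Let $M_r=1$. Ignoring the energy carried by interference leads to the constraints

$$\operatorname{Re}(h_{nn}^Hw_n)\ge\sqrt{\gamma_n\Big(X_n+\delta_n^2+\frac{\sigma_n^2}{1-\alpha_n}\Big)},\qquad \operatorname{Re}(h_{nn}^Hw_n)\ge\sqrt{\frac{Y_n}{\alpha_n}}.\tag{3}$$

They imply (2). They are jointly convex in $(w,\alpha)$, because $\alpha^{-1/2}$ and $(1-\alpha)^{-1/2}$ are positive and convex. This system is close in spirit to the relaxation and recovery method of [3].

**Proposition 1.** *Let $M_r=1$. For every SDR-feasible $(W,\alpha)$, there is a solution of (3) with $p_n\le\kappa\operatorname{tr}W_n$ for all $n$. Under either type of budget, every $c>\kappa$ is achievable, and so is every $c>1$ when $M_t=1$.*

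*Proof.* Evaluate $S_n$ and $X_n$ at $W$, and put

$$v_n=W_nh_{nn}/\sqrt{S_n}.\tag{4}$$

Then $h_{nn}^Hv_n=\sqrt{S_n}$, and $v_nv_n^H\preceq W_n$ by Cauchy–Schwarz. Hence $\sqrt\kappa\,v$ meets the power bound and the first constraint in (3). It meets the second because $X_n\le S_n/\gamma$ gives $\kappa S_n\ge S_n+X_n\ge Y_n/\alpha_n$.

Now suppose the budgets are attainable, and use a fixed $c'\in(\kappa,c)$ in place of $\kappa$. Since $\sigma_n^2,Y_n>0$, all constraints in (3) and the $c$-fold budgets then have slack at least $2^{-\mathrm{poly}}$, where poly is a polynomial in the input length. The budgets also keep $\alpha_n$ and $1-\alpha_n$ above $2^{-\mathrm{poly}}$. So the convex feasible set contains a ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. The ellipsoid method [6] finds a point of it in polynomial time.

The same reasoning, after adding a small multiple of the identity to each $W_n$, finds an SDR-feasible point within any factor $c>1$. For $M_t=1$ the SDR is the original problem. ∎

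### B. Optimality of the Factor

One might expect to improve on (3) by recovering a fixed fraction of the interference energy. The next result rules this out.

**Proposition 2.** *For $M_t\ge2$, $M_r=1$ and individual budgets, the $c$-gap problem is NP-hard for every $c<\kappa$. For every such $c$, there is also an instance whose SDR meets the budgets $P_n$ although the budgets $cP_n$ are unattainable.*

*Proof.* See Appendix A. ∎

Thus the worst-case SDR gap for individual budgets is exactly $\kappa$, with no complexity assumption. The single-beam restriction matters here, since sources using arbitrary covariances could implement the SDR directly.

### C. Multi-Antenna Destinations

**Proposition 3.** *Let $M_r\ge2$, $M_t\ge1$ and $c=2^{N^k}$, with $k$ a fixed positive integer. The $c$-gap problem is NP-hard under either type of budget.*

*Proof.* We reduce from 3SAT, using one transmit and two receive antennas. Let $e_1,e_2$ be the unit vectors and $L$ a large integer. Create the following pairs.

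| One pair for each | Direct channel | Incoming cross channels | $\sigma^2$ | $Y$ | Budget |
|---|---|---|---|---|---|
| literal | $e_1$ | none | $1/(2\gamma L^2)$ | $1/(2L^2)$ | $1$ |
| variable $x$ | $e_1+e_2$ | $Le_1$ from literal $x$, $Le_2$ from literal $\bar x$ | $1/2$ | $\gamma$ | $2\gamma$ |
| clause | $e_2/L$ | $e_1$ from each of its literals | $1/(2\gamma L^2)$ | $1/2$ | $1$ |

For total power, take $P=\sum_nP_n$.

Given a satisfying assignment, let false literals use power $L^{-2}$ and all other sources their full budgets. Set all $\alpha_n=1/2$. Literal destinations decode on antenna 1 and clause destinations on antenna 2. Each variable destination decodes on the antenna that hears its false literal. Substitution verifies (1).

Conversely, take a feasible design in which every power is at most $B=c\sum_nP_n$. If $(f_1,f_2)\neq0$ are the active combiner entries at the destination of variable $x$, then

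$$\gamma L^2\big(p_x|f_1|^2+p_{\bar x}|f_2|^2\big)\le B|f_1+f_2|^2\le2B\big(|f_1|^2+|f_2|^2\big),$$

where $p_x,p_{\bar x}$ are the powers of the two literals. So one of them is at most $2B/(\gamma L^2)$. Declare that literal false and the other true. An unsatisfied clause would receive power at most $(6/\gamma+1)B/L^2$. For a suitable $L$ with polynomially many bits, this is below $1/2$ and violates the EH constraint. ∎

### D. A Game That Attains the Threshold

Let $M_r=1$ and fix prices $\mu_n,\pi_n\ge0$. Consider the following game.

- *Players*: the $N$ pairs.
- *Actions*: pair $n$ chooses $(w_n,\alpha_n)$ subject to its own constraints (2).
- *Costs*: pair $n$ pays $w_n^HQ_nw_n$, where $Q_n=(1+\mu_n)I+\sum_{j\ne n}\pi_jh_{nj}h_{nj}^H$.

For $M_t=1$ this is the game of [1], whatever the prices. A best response uses only the prices, the source's outgoing channels and local data at its destination.

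**Theorem 2.** *Let $M_r=1$ and $c>\kappa$. Suppose the budgets $P_n$ are attainable, and let $P^\circ$ be the least total power of a feasible design within them. There are prices, obtained from the multipliers of a convex program, for which an NE exists and every NE satisfies*

$$p_n\le cP_n\ \text{ for all }n,\qquad \sum_np_n\le\kappa P^\circ .$$

*The upper limits of the powers obey the same bounds along any best-response sequence in which each pair updates infinitely often.*

*Proof.* Minimize $\sum_np_n$ subject to (3) and $p_n\le cP_n$. The feasible set is compact, and Slater's condition holds by the proof of Proposition 1. Let $(\bar w,\bar\alpha)$ be optimal, and mark quantities at this point with bars. Proposition 1 gives $\sum_n\bar p_n\le\kappa P^\circ$.

Let $\mu_n$ be the multiplier of the $n$th budget. Let $\nu_j$ be the multiplier of the first constraint in (3), and $Z_j>0$ the right-hand side of that constraint at the optimum. Set $\pi_j=\nu_j\gamma_j/(2Z_j)$. Stationarity in $w_n$ says that $Q_n\bar w_n$ is a multiple of $h_{nn}$.

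For a given $S_n$, the cost of pair $n$ is minimized exactly by beams parallel to $Q_n^{-1}h_{nn}$, and hence to $\bar w_n$. A best response therefore uses this direction, with $S_n=B_n(X_n)$, where

$$B_n(X)=\min_{0<\alpha<1}\max\Big\{\gamma_n\Big(X+\delta_n^2+\frac{\sigma_n^2}{1-\alpha}\Big),\ \frac{Y_n}\alpha-X\Big\}.$$

This function is Lipschitz. We finish with a scaling argument in the style of Yates [7]. Put $\rho=\max_n\gamma_n\bar X_n/\bar S_n<1$. If all beams have these directions and $p\le\theta\bar p$ with $\theta\ge1$, the choice $\alpha=\bar\alpha_n$ gives

$$B_n(X_n)\le\big(1+\rho(\theta-1)\big)\bar S_n.\tag{5}$$

With $\theta=1$, best responses map the box $[0,\bar p]$ into itself, so Brouwer's theorem gives an NE. At any NE, (5) forces the least admissible $\theta$ to equal $1$. Along the dynamics, all beams are aligned once every pair has updated. Each further round of updates by all pairs multiplies $\theta-1$ by at most $\rho$. ∎

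The theorem does not assert uniqueness of the NE or convergence of the dynamics.

## IV. Thresholds for Total Power

A total budget lets a design serve a few destinations poorly, which changes the answer. Let $s>0$ solve $e^s=(1+\gamma)(1+s)$, and define

$$r(\gamma)=1+\frac1\gamma\cdot\frac{s}{1+s}.$$

**Theorem 3.** *Consider total power with $M_r=1$ and $M_t$ part of the input.*

*(a) Every $c>\kappa$ is achievable.*

*(b) The $c$-gap problem is NP-hard for every $c<r(\gamma)$.*

*(c) There is an absolute constant $C_0$ with the following property for $\gamma\le1/2$. If the SDR is feasible with total power $P$, then some feasible design has total power at most $\Gamma P$, where $\Gamma=C_0\sqrt{\ln(1/\gamma)/\gamma}$. Hence the $2\Gamma$-gap problem is solvable in polynomial time.*

*Proof.* Part (a) is in Proposition 1. See Appendix B for (b) and Appendix C for (c). ∎

As $\gamma\to\infty$ we have $s\sim\ln\gamma$, so $r(\gamma)=1+(1-o(1))/\gamma$ and (b) matches (a). As $\gamma\to0$ we have $s\sim\sqrt{2\gamma}$, so $r(\gamma)\sim\sqrt{2/\gamma}$ and (b) matches (c) up to $O(\sqrt{\ln(1/\gamma)})$.

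The factor in (c) is independent of $N$, whereas Gaussian rounding for multicast beamforming can lose a factor linear in the number of receivers [8]. Our proof of (c) is a randomized rounding whose bit complexity we do not analyze. Its polynomial-time claim concerns only the gap problem.

## V. Numerical Values

The table evaluates the MISO bounds. These are worst-case factors and do not describe average performance under fading.

| SINR target | −10 dB | 0 dB | 10 dB | 20 dB |
|---|---|---|---|---|
| Exact threshold $\kappa$, individual budgets | 11 | 2 | 1.1 | 1.01 |
| Lower bound $r(\gamma)$, total power | 4.34 | 1.63 | 1.080 | 1.0087 |

## VI. Conclusion

For single-beam sources with individual budgets, and assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold of the power-splitting IFC is $1$, $1+1/\gamma$ or unbounded, according to the antenna configuration. In the MISO case, no polynomial-time algorithm has a better worst-case guarantee than selfish play under suitable prices. For total power, we determined the leading excess at high SINR and the exponent at low SINR. The exact total-power threshold at a fixed $\gamma$ remains open.

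## Appendix A: Proof of Proposition 2

We use a theorem of Austrin, Guruswami and Håstad [9] (see also [10]). For each fixed $k\ge1$, it is NP-hard to distinguish two kinds of $(2k+1)$-uniform hypergraph:

- YES: some 2-coloring gives each edge $k$ or $k+1$ vertices of each color.
- NO: every 2-coloring has a monochromatic edge.

Since $c<\kappa$, we can fix $k\ge2$ and $\varepsilon>0$ with

$$(1-1/k)(1+\gamma)-3c\varepsilon^2>c\gamma(1+2/k).\tag{6}$$

Fix a finite set $\mathcal Z$ in the open unit disc that comes within $\varepsilon$ of every point of the closed disc. Take its points of the form $z=2\zeta/(1+|\zeta|^2)$ with $\zeta\in\mathbb Q(\mathrm i)$ and $|\zeta|<1$, so that $\sqrt{1-|z|^2}$ is rational. Put $a(z)=|z|^2/(1-|z|^2)$.

*Construction.* Only two antennas per source are used. Each vertex $v$ has a pair with direct channel $(1,1)$, $\sigma^2=1/(2\gamma)$, $Y=1/2$ and budget $1$.

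There is one *test pair* for each edge $E$, color $i\in\{1,2\}$ and tuple $(z_v)_{v\in E}\in\mathcal Z^E$. Its direct channel is $(1,0)$. Its destination hears each $v\in E$ through

$$h^H=\frac{(-z_v,\,1)}{\sqrt{1-|z_v|^2}}\ \text{ if }i=1,\qquad h^H=\frac{(1,\,-z_v)}{\sqrt{1-|z_v|^2}}\ \text{ if }i=2.$$

With $T=k+\sum_{v\in E}a(z_v)$, the test pair has $\sigma^2=1/k$, $Y=(1-1/k)(1+\gamma)T$ and budget $\gamma(T+2)$. The number of tests per edge is constant.

*YES case.* Let $\chi$ be a balanced coloring. Set $w_v=e_{\chi(v)}$ and $\alpha_v=1/2$, which satisfies the vertex pairs. At a test of color $i$, vertex $v$ contributes $a(z_v)$ if $\chi(v)=i$ and $a(z_v)+1$ otherwise. Hence $X\in[T,T+1]$. The choice $S=\gamma(T+2)$, $\alpha=1-1/k$ satisfies (2) within budget.

*NO case.* Suppose a feasible design meets the $c$-fold budgets. Color each $v$ by the index of an entry of $w_v\ne0$ of largest modulus. Some edge $E$ is monochromatic, say of color $i$. For each $v\in E$, choose $z_v\in\mathcal Z$ within $\varepsilon$ of $w_{v,3-i}/w_{v,i}$. The corresponding test nearly nulls all of these beams:

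$$X\le\sum_{v\in E}\frac{\varepsilon^2|w_{v,i}|^2}{1-|z_v|^2}\le c\varepsilon^2(T+k+1)\le3c\varepsilon^2T.$$

By the EH constraint, (6) and $T\ge k$, its source needs power at least

$$Y-X>c\gamma(1+2/k)T\ge c\gamma(T+2),$$

a contradiction.

*SDR gap.* For any hypergraph, $W_v=I_2/2$ satisfies the vertex pairs and gives $X=T+1/2$ at every test. So the SDR meets the budgets. The complete $(2k+1)$-uniform hypergraph on $4k+1$ vertices is a NO instance. ∎

## Appendix B: Proof of Theorem 3(b)

The subspace construction and label decoding below follow [11], [12]. The new step is to let the SINR and EH constraints produce the test function.

**Smooth Label Cover** ([11]; [12, Theorem 2.1]). An instance is a regular graph $(V,\mathcal E)$ with a map $\psi_{ev}:[\ell]\to[\ell']$ for each edge $e$ and endpoint $v$. A labeling satisfies an edge if the labels of its endpoints have equal images. For all $\zeta,\mu>0$ there are constants $\ell,\ell'$, and a constant $d$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish fully satisfiable instances (YES) from those in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO), even when:

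- each fiber of each map has at most $d$ elements;
- any two labels of a vertex have equal images on at most a $\mu$ fraction of its edges;
- any set of $\varepsilon|V|$ vertices spans at least $\varepsilon^2|\mathcal E|/2$ edges.

**The test function.** Let $\phi(x)=\max\{x,(1+\gamma-x)/\gamma\}$, and let $\xi$ be exponential with mean $1$. Then

$$\mathbb E\,\phi(t\xi)=\kappa-t/\gamma+\kappa te^{-1/t}.$$

This convex function of $t\geq0$ is minimized at $t=1/s$, with value $r=r(\gamma)$.

For $b\in\mathbb C^\ell$, put $\Phi(b)=\mathbb E\,\phi(|\sum_i\omega_ib(i)|^2)$, with $\omega$ uniform on $\{\pm1,\pm\mathrm i\}^\ell$. Fix a small $\varepsilon>0$. There is $\beta>0$, independent of $\ell$, such that

$$\Phi(b)\ge r-\varepsilon\quad\text{whenever }\|b\|_2^2>\kappa\text{ or }\|b\|_\infty\le\beta.\tag{7}$$

The first case follows from $\phi(x)\ge x$. If the second failed for every $\beta$, there would be counterexamples with $\|b\|_\infty\to0$ and $\|b\|_2^2\to t\le\kappa$. By the central limit theorem, $|\sum_i\omega_ib(i)|^2$ would converge in law to $t\xi$. Since $\phi$ is continuous and nonnegative, $\liminf\Phi(b)\ge r$, a contradiction.

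**Construction.** Let $\mathcal H$ be the subspace of all $b=(b_v)_{v\in V}$, $b_v\in\mathbb C^\ell$, such that

$$\sum_{i\in\psi_{ev}^{-1}(j)}b_v(i)=\sum_{i\in\psi_{ev'}^{-1}(j)}b_{v'}(i)\quad\text{for all }e=\{v,v'\}\text{ and }j.\tag{8}$$

Its orthogonal projector $\Pi$ is rational and computable in polynomial time.

Source $0$ has $|V|\ell+1$ antennas. Its destination hears only the last antenna, with coefficient $L$, and has $\sigma^2=1/(2\gamma)$ and $Y=1/2$. Let $w_0'$ consist of the other entries of $w_0$, and put $b=L\Pi w_0'\in\mathcal H$.

For each of the $J=|V|4^\ell$ choices of $(v,\omega)$, a test destination receives the amplitude $\sum_i\omega_ib_v(i)$ from source $0$. Each test pair has a unit direct channel, $\sigma^2=\nu^2$ and $Y=(1-\nu)(1+\gamma)$, for a small rational $\nu>0$. Set $P=J\gamma(1+2\nu)$, and choose $L$ with $(|V|+1)/L^2\le J\gamma\nu$.

**YES case.** Let $b_v$ be the unit vector of the label of $v$, and take $w_0=(b,1)/L$ and $\alpha_0=1/2$. Every test has $X=1$ and is satisfied by $S=\gamma(1+\nu)$, $\alpha=1-\nu$. The total power is at most $P$.

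**NO case.** Put $K=4\kappa/\beta^2$. Choose $\zeta=\varepsilon^2/(4K^2)$, which fixes $d$, and then $\mu=\varepsilon^2/(64d^4K^2)$. For $b\in\mathcal H$, let $V_0$ contain the vertices with $\|b_v\|_2^2\le\kappa$ and $\|b_v\|_\infty>\beta$. We claim that $|V_0|<\varepsilon|V|$.

Suppose not. For $v\in V_0$, the sets

$$\mathcal A_v=\{i:|b_v(i)|\ge\beta/2\},\qquad \mathcal A_v'=\{i:|b_v(i)|\ge\beta/(4d)\}$$

have sizes at most $K$ and $4d^2K$. At most $16\mu d^4K^2|\mathcal E|=\varepsilon^2|\mathcal E|/4$ edges have an endpoint $v\in V_0$ whose map is not injective on $\mathcal A_v'$. Hence at least $\varepsilon^2|\mathcal E|/4$ edges inside $V_0$ have this injectivity at both ends.

On such an edge $\{v,v'\}$, take $i$ with $|b_v(i)|>\beta$. The sum over its fiber has modulus above $3\beta/4$. By (8), so does the sum over the matching fiber at $v'$. That fiber has at most one element of $\mathcal A'_{v'}$, and its other elements contribute less than $\beta/4$. It therefore meets $\mathcal A_{v'}$.

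Independent uniform labels from the sets $\mathcal A_v$ thus satisfy each such edge with probability at least $K^{-2}$. The expected satisfied fraction is at least $\zeta$, a contradiction. This proves the claim.

Finally, each test source needs power at least $\max\{\gamma X,Y-X\}\ge\gamma\phi(X)-\nu(1+\gamma)$. By (7) and the claim, the total power is at least $J\gamma[(1-\varepsilon)(r-\varepsilon)-\nu\kappa]$. This exceeds $cP$ for small $\varepsilon$ and $\nu$. ∎

## Appendix C: Proof of Theorem 3(c)

We draw random beams that satisfy all SINR constraints, and then repair the energy deficits by power control. In a network with cycles, the cost of a repair is correlated with the event that it is needed. Step 4 controls this correlation.

Fix an SDR-feasible $(W,\alpha)$ of total power $P$, and mark its quantities with stars. Write $\Delta_j=S_j-\gamma_jX_j$, so that $\Delta_j^*>0$. Write $P(w)=\sum_m\|w_m\|^2$. The symbol $\lesssim$ hides absolute constants, and sums over cross links exclude $m=j$. Set

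$$k=2+\ln(1/\gamma),\qquad t=32+(\gamma k)^{-1/2}.$$

### Step 1: Dual weights

This step is the classical uplink-downlink duality [13]. For $\lambda\ge0$, define

$$A_m=I+\sum_{j}\lambda_j\gamma_jh_{mj}h_{mj}^H-\lambda_mh_{mm}h_{mm}^H.$$

Expanding the traces shows that, for any covariances,

$$\sum_m\operatorname{tr}W_m=\sum_m\operatorname{tr}(A_mW_m)+\sum_j\lambda_j\Delta_j.\tag{9}$$

Starting from zero, iterate

$$\lambda_m\leftarrow\min\Big\{\|u\|^2+\sum_j\lambda_j\gamma_j|h_{mj}^Hu|^2:\ h_{mm}^Hu=1\Big\}.$$

The iterates increase, so each has $A_m\succeq0$. By (9) they satisfy $\sum_j\lambda_j\Delta_j^*\le P$, and so they converge. From now on $\lambda>0$ is the limit. Its minimizers $u_m$ satisfy $h_{mm}^Hu_m=1$ and $A_mu_m=0$.

Put $\Pi_m=I-u_mh_{mm}^H$ and $C_m=\Pi_mW_m\Pi_m^H$, and define

$$b_{mj}=\sqrt{S_m^*}\,|h_{mj}^Hu_m|,\quad c_{mj}^2=h_{mj}^HC_mh_{mj},\quad c_j^2=\sum_mc_{mj}^2,\quad \omega_j=\lambda_j\gamma_jc_j^2.$$

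Let $q_m=\operatorname{tr}(A_mC_m)=\operatorname{tr}(A_mW_m)$. From $C_mh_{mm}=0$, (9) and the triangle inequality,

$$\sum_j\omega_j\le\sum_mq_m\le P,\qquad X_{mj}^*\le(b_{mj}+c_{mj})^2.\tag{10}$$

### Step 2: Random beams

Let $\mathcal K$ be the closed convex cone of beam profiles in which each $h_{jj}^Hw_j$ is real and at least $\sqrt{\gamma_jX_j(w)}$. By Cauchy–Schwarz, $\Delta_j(w+w')\ge\Delta_j(w)+\Delta_j(w')$ on $\mathcal K$.

The profile $v$ in (4) lies in $\mathcal K$, with $\Delta_j(v)\ge\Delta_j^*$ and $P(v)\le P$. Moreover, $v_m=\sqrt{S_m^*}\,u_m+d_m$ with $d_md_m^H\preceq C_m$.

Given vectors $g_m\perp h_{mm}$ and numbers $y_j\ge0$, iterate from $a=0$:

$$a_j\leftarrow\Big(y_j^2+\gamma_j\sum_m\max\big\{|h_{mj}^H(a_mu_m+g_m)|,\ |h_{mj}^Hg_m|\big\}^2\Big)^{1/2}.\tag{11}$$

Each maximum is jointly convex in $(a_m,g_m)$ and nondecreasing in $a_m\ge0$, so the iterates increase. Write $au+g$ for the profile $(a_mu_m+g_m)_m$. Every iterate then satisfies $\Delta_j(au+g)\le y_j^2+\gamma_jX_j(g)$, and (9) gives

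$$P(au+g)\le2\sum_mg_m^HA_mg_m+\sum_j\lambda_jy_j^2.\tag{12}$$

Thus the iterates converge. Their limit satisfies (12), $au+g\in\mathcal K$ and $\Delta_j(au+g)\ge y_j^2$. We use two such limits:

- $a^0$, for $g=0$ and $\lambda_jy_j^2=2kq_j+\omega_j$;
- $a(g)$, for general $g$ and $\lambda_jy_j^2=2k\,g_j^HA_jg_j$.

By induction on (11), each $a_m(g)$ is a nonnegative, convex, positively homogeneous function of $g$.

Draw $g_m\sim\mathcal{CN}(0,C_m)$ and a uniform $\theta\in[0,1]$, all independent. Let $\bar a=\mathbb E\,a(g)$, so that $\bar au=\mathbb E[a(g)u+g]\in\mathcal K$. Define

$$w=v+a^0u+\theta\bar au+\big(a(g)u+g\big)\in\mathcal K.$$

Put $\eta_m=w_m^HA_mw_m\le2q_m+2g_m^HA_mg_m$. Superadditivity, (10), (12) and Jensen's inequality give

$$S_j(w)\ge S_j^*,\qquad\lambda_j\Delta_j(w)\ge\lambda_j\Delta_j^*+\omega_j+k\eta_j,\qquad\mathbb E\,P(w)\lesssim kP.\tag{13}$$

### Step 3: Energy deficits are rare

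We claim that, for $0<\varepsilon\le1/4$ and $X_{mj}^*>0$,

$$\Pr\big[X_{mj}(w)<\varepsilon^2X_{mj}^*\big]\lesssim\varepsilon^2\min\big\{1,(c_{mj}^2/X_{mj}^*)^2\big\}.\tag{14}$$

Abbreviate $b=b_{mj}$ and $c=c_{mj}$. If $c=0$, then $X_{mj}(w)\ge b^2\ge X_{mj}^*$, so assume $c>0$. Rotate the phase of $h=h_{mj}$ so that $U=h^Hu_m\ge0$. Write $g$ as a linear image of a standard real Gaussian vector $z$, with coordinates chosen so that $h^Hg_m=c(z_1+\mathrm iz_2)/\sqrt2$. Then

$$h^Hw_m=b+U\big(a_m^0+\theta\bar a_m+a_m(g)\big)+h^Hd_m+c(z_1+\mathrm iz_2)/\sqrt2,$$

where $|h^Hd_m|\le c$.

The event in (14) implies $|h^Hw_m|<\rho:=\varepsilon(b+c)$. The imaginary part confines $z_2$ to a fixed interval of length $O(\rho/c)$. The real part forces $z_1<-x$, where $x=\sqrt2(3b-5c)/(4c)$. A second factor $\rho/c$ comes from one of two cases.

- *Case $U\bar a_m\ge c/6$.* Given $z$, the real part confines $\theta$ to an interval of length at most $12\rho/c$.
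- *Case $U\bar a_m<c/6$.* As a function of $z$, $a_m$ is the support function of a compact convex set containing $0$. Each point $\zeta$ of that set satisfies $\bar a_m\ge\mathbb E\langle\zeta,z\rangle_+=\|\zeta\|/\sqrt{2\pi}$. So $a_m$ is $\sqrt{2\pi}\,\bar a_m$-Lipschitz. The real part therefore increases in $z_1$ with slope at least $c/\sqrt2-\sqrt{2\pi}\,c/6>c/4$. Given all other variables, $z_1$ is confined to an interval of length at most $8\rho/c$.

Use the Gaussian tail of $z_1$ in the first case and its density in the second. In both, the probability is

$$\lesssim(\rho/c)^2e^{-x_+^2/2}\lesssim\varepsilon^2(1+b/c)^{-4}.$$

With (10), this proves (14).

Let $D=\{j:tX_j(w)<X_j^*\}$. Almost surely, $j\notin D$ if $c_j=0$ or $X_j^*=0$. For the other $j$, put $K_j=X_j^*/c_j^2$ and $\varepsilon^2=2/t$.

If $j\in D$, the sources with $X_{mj}(w)\ge\varepsilon^2X_{mj}^*$ account for less than half of $X_j^*$. Those with $c_{mj}^2>4X_{mj}^*/K_j$ always account for at most a quarter. The remaining sources then account for at least a quarter. Markov's inequality and (14) give

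$$\Pr[j\in D]\lesssim t^{-1}\min\{1,K_j^{-2}\}.\tag{15}$$

### Step 4: Repair by power control

Evaluate $S_j$, $X_{mj}$ and $\Delta_j$ at $w$. Define a matrix by $M_{jj}=S_j$ and $M_{jm}=-\gamma_jX_{mj}$. Its row sums are $\Delta_j>0$, so $M^{-1}$ is entrywise nonnegative. Let $\tau\ge0$ solve $(M\tau)_j=X_j^*\mathbf 1[j\in D]$, and use the beams $\sqrt{t+\tau_m}\,w_m$.

These beams have slack at least $t\Delta_j\ge\Delta_j^*$. For $j\in D$, their direct signal power is at least $S_j^*+X_j^*$. For $j\notin D$, it is at least $S_j^*$, and the interference is at least $X_j^*$. Hence (2) holds with the original splitting ratios.

Let $\lambda'\ge0$ solve $(M^T\lambda')_m=\|w_m\|^2$, and put $R_j=\lambda_j'/\lambda_j$. The total power of the design is

$$tP(w)+\sum_{j\in D}\lambda_j'X_j^*\le tP(w)+\frac1\gamma\sum_{j\in D}\omega_jR_jK_j.\tag{16}$$

We bound a high moment of $R$ for every outcome. With $F_m=\lambda_mS_m$,

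$$F_mR_m=\|w_m\|^2\cdot1+\sum_j\lambda_j\gamma_jX_{mj}R_j.$$

The weights on the right add up to $F_m+\eta_m$. The inequality $(1+y)^{1-k}\ge1-ky$ for $y\ge0$, followed by Jensen's inequality, gives

$$(F_m-k\eta_m)R_m^k\le\frac{(F_mR_m)^k}{(F_m+\eta_m)^{k-1}}\le\|w_m\|^2+\sum_j\lambda_j\gamma_jX_{mj}R_j^k.$$

Sum over $m$ and substitute $\lambda_j\gamma_jX_j=F_j-\lambda_j\Delta_j$. The terms $F_jR_j^k$ cancel, and (13) leaves

$$\sum_j\omega_jR_j^k\le\sum_j(\lambda_j\Delta_j-k\eta_j)R_j^k\le P(w).\tag{17}$$

Let $k'=k/(k-1)\le2$. Hölder's inequality, with (10), (13), (15) and (17), yields

$$
\begin{aligned}
\mathbb E\sum_{j\in D}\omega_jR_jK_j&\le\big(\mathbb E\,P(w)\big)^{1/k}\Big(\sum_j\omega_jK_j^{k'}\Pr[j\in D]\Big)^{1/k'}\\
&\lesssim(kP)^{1/k}(P/t)^{1-1/k}\lesssim P/t,
\end{aligned}
$$

because $(kt)^{1/k}\lesssim1$. The expectation of (16) is therefore

$$\lesssim P\Big(tk+\frac1{\gamma t}\Big)\lesssim P\sqrt{\ln(1/\gamma)/\gamma},$$

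and some outcome meets this bound.

For the gap problem with budget $P$, search for an SDR point of total power at most $2P$, as in Proposition 1. The search succeeds if $P$ is attainable, and its success implies that $2\Gamma P$ is attainable. ∎

## References

[1] H. Chen, Y. Ma, Z. Lin, Y. Li, and B. Vucetic, "Distributed power control in interference channels with QoS constraints and RF energy harvesting: A game-theoretic approach," arXiv:1602.06365, 2016.

[2] S. Timotheou, I. Krikidis, G. Zheng, and B. Ottersten, "Beamforming for MISO interference channels with QoS and RF energy transfer," *IEEE Trans. Wireless Commun.*, 2014; arXiv:1311.7237.

[3] Q. Shi, W. Xu, T.-H. Chang, Y. Wang, and E. Song, "Joint beamforming and power splitting for MISO interference channel with SWIPT: An SOCP relaxation and decentralized algorithm," *IEEE Trans. Signal Process.*, 2014.

[4] Z. Zong et al., "Optimal transceiver design for SWIPT in K-user MIMO interference channels," *IEEE Trans. Wireless Commun.*, 2016.

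[5] L. Dong, "Transmission game in MIMO interference channels with radio-frequency energy harvesting," arXiv:1703.09670, 2017.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, 1995.

[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, 2007.

[9] P. Austrin, V. Guruswami, and J. Håstad, "(2+ε)-SAT is NP-hard," *SIAM J. Comput.*, 2017.

[10] J. Brakensiek and V. Guruswami, "Promise constraint satisfaction: Algebraic structure and a symmetric Boolean dichotomy," arXiv:1704.01937.

[11] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

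[12] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[13] F. Rashid-Farrokhi, K. J. R. Liu, and L. Tassiulas, "Transmit beamforming and power control for cellular wireless systems," *IEEE J. Sel. Areas Commun.*, 1998.
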